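# Evaluating Coupled Policies in Weakly Coupled Restless Bandits: When the Magnitude Dimension Slows Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ bandit processes, divided into gangs of identical processes and linked by weakly coupled constraints. The transition kernels are unknown and strictly positive. After observing the system for $T$ slots under one policy, we wish to estimate the long-run reward per process of another. If the second policy ignores the constraints, a larger $N$ makes this easier. We show that the effect is reversed, in the worst case, for policies that respect them. Let $d\ge2$ be the dimension of the vector of state counts. One plug-in estimator evaluates all stationary symmetric policies simultaneously with error $O(\sqrt{N^d/T})$, without any attractor assumption. For standard restless bandits this rate is optimal on every open set of kernels, however the data are collected. The key result is that the worst-case sensitivity of the steady state to the kernel has order exactly $N^{(d+1)/2}$. We also give a three-state example in which evaluating the Whittle index policy takes $\Omega(N)$ slots.

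## I. Introduction

### A. Overview and Motivation

Fu, Moran and Niño-Mora [FMN24] introduced *weakly coupled gangs* (WCGs), which extend Whittle's restless multi-armed bandits (RMABs) [Whi88] to several actions and constraints. In their learning scheme, a *primary* policy runs the system, and the resulting data are used to evaluate *secondary* policies. They study convergence in both the time $T$ and the number $N$ of processes, which they call the *magnitude dimension*. Their message is that a large $N$ can make up for a small $T$.

Their secondary policies are uncoupled: each process acts on its own state and disregards the constraints. The reward per process of such a policy is a smooth function of the kernel that does not involve $N$. It can therefore be estimated as accurately as the kernel, to order $(NT)^{-1/2}$.

A policy that can be deployed must satisfy the constraints in every slot, so it reacts to the whole population. This suggests a question: *can a secondary policy be a coupled one, and if so, how does magnitude trade against time?*

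It is not clear in advance that polynomial time is enough. Even when every transition probability is bounded below, feedback can trap the population for a time exponential in $N$. We show that polynomial time does suffice, and we determine the polynomial.

### B. Results

Let $S_i$ be the state space of gang $i$, and put $d=\sum_i(|S_i|-1)$. There are $\Theta(N^d)$ possible vectors of state counts. For $d\ge2$, we establish the following.

1. **Sensitivity.** Under any stationary policy that depends on the counts, changing the kernel by $\delta$ changes the logarithm of every steady-state probability by $O(N^{(d+1)/2}\delta)$. For RMABs, this order is attained near every kernel, already by the long-run reward (Theorems 1 and 2).
2. **Time against magnitude.** For RMABs, the minimax evaluation error has order $\min\{1,\sqrt{N^d/T}\}$. The upper bound holds for all WCGs under an exploring primary policy, and for all secondary policies at once (Corollaries 1 and 2).
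3. **Index policies.** There is an indexable three-state family in which the Whittle index policy is known in advance, but its reward cannot be estimated to better than order $\min\{1,\sqrt{N/T}\}$ (Theorem 3).

Section II defines the problem. Section III gives the matching bounds, Section IV treats the Whittle index policy, and Section V concludes. All proofs are in the appendices.

### C. Relations to the Literature

Most work on learning in weakly coupled systems seeks a good policy. Besides [FMN24], Wu, Zurek, Wang and Xie [WZWX26] obtain polynomial sample complexity for particular plug-in policies that admit a Lyapunov analysis. Boehmer et al. [BNS+24] study evaluation, and prove $\sqrt N$-asymptotics for one round of index-based allocation. Under a global attractor condition, the long-run reward of the Whittle index policy converges to its fluid value [WW90]. These results do not cover the long-run reward of an arbitrary coupled policy.

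The closest general tool is O'Cinneide's entrywise perturbation bound [OC93], refined in terms of hitting probabilities in [TVW15]. It says that if the transition probabilities of an irreducible $n$-state chain change by factors in $[1/a,a]$, then its stationary probabilities change by factors in $[a^{-n},a^n]$. For the count process, this gives sensitivity $O(N^{d+1})$ and a learning time $O(N^{2d+1})$. We reduce these to $N^{(d+1)/2}$ and $N^d$, and show that neither can be reduced further.

Several ingredients are classical. The upper bound combines Nummelin splitting [Num78], the Markov chain tree theorem, and the space-filling-curve bound for short paths [Ste97]. Leighton and Rivest [LR86] used the tree theorem to limit what a finite memory can learn. The lower bound makes the population simulate a finite-memory test of the kind introduced by Hellman and Cover [HC70]. Its code is an elementary embedding in the spirit of [Ass83].

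## II. The Problem

Write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. The norms $|\cdot|$, $\|\cdot\|_1$ and $\|\cdot\|$ are the Euclidean, $\ell_1$ and maximum norms.

### A. System Model

Gang $i\in[I]$ contains $N_i=hN_i^0$ processes, where $h$ is the scaling parameter, and $N=\sum_iN_i$. Its processes have a finite state space $S_i$ with $|S_i|\ge2$, a finite action space $A_i$, and known rewards $r_i(s,a)\in[0,1]$. Given the actions, the processes move independently with probabilities $p_i(s,a,s')$. The unknown kernel $P=(p_i)$ lies in
$$\mathcal P_\rho=\{P:\ p_i(s,a,s')\ge\rho\text{ for all }i,s,a,s'\},\qquad \rho>0.$$

Let $X(t)$ be the vector of state counts and $Y(t)$ the vector of state-action counts. The constraints are
$$\sum_{i,s,a}f_{i,\ell}(s,a)\,Y_{i,s,a}(t)=0,\qquad \ell\in[L].$$
Inequalities are also allowed. We assume that every count vector admits a feasible action. In the *RMAB case*, $A_i=\{0,1\}$ and exactly $\alpha N$ processes take action 1, where $0<\alpha<1$ and every $\alpha N_i^0$ is an integer.

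Deleting one *reference state* from each gang identifies the set $\mathcal X$ of count vectors with a subset of $\mathbb Z^d$. We use these $d$ coordinates, except that $\|\cdot\|_1$ and products with transition matrices refer to the full vector. Given $Y(t)=y$, let $W_P(y,\cdot)$ be the law of $X(t+1)$, and let $m_P(y)$ be its mean.

A *stationary symmetric policy* $\phi\in\Phi^{\rm sym}$ draws a feasible $Y(t)$ from a distribution $\phi(\cdot\mid X(t))$. It may depend on $N$ arbitrarily. Index policies and stationary policies based on linear programs over the counts are examples. Under $\phi$, the chain $X(t)$ has positive transition probabilities. Denote its stationary law by $\mu_P^\phi$ and its long-run average reward per process by $g^\phi(P)$.

### B. Evaluation of a Secondary Policy

Starting from a fixed state, a feasible and possibly history-dependent primary policy acts in slots $0,\dots,T$, where $T\ge1$. Every individual transition is observed. For $\mathcal U\subset\mathcal P_\rho$, define
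$$\mathcal R(\mathcal U,N,T)=\sup_{\phi\in\Phi^{\rm sym}}\ \inf_{\text{primary policy},\ \hat g}\ \sup_{P\in\mathcal U}\ \mathbb E_P\bigl|\hat g-g^\phi(P)\bigr|.$$
Thus both the experiment and the estimator may be tailored to $\phi$.

Let $\mathcal F_t$ be the history up to and including the actions in slot $t$. A primary policy is *exploring* if, for a constant $\eta>0$,
$$\mathbb E_P[Y_{i,s,a}(t)\mid\mathcal F_{t-1}]\ge\eta N\qquad\text{for all }i,s,a,\ t\ge1,\ P\in\mathcal P_\rho .$$
In the RMAB case, activating a uniformly random set of $\alpha N$ processes is exploring.

Throughout, $h$ is sufficiently large. The positive constants $c,C$ may change between occurrences. They and the threshold on $h$ depend on the fixed data $(S_i,A_i,N_i^0,\rho)$ and, where relevant, on $\eta,\alpha,r,\mathcal U$. They never depend on $N$, $T$ or $\phi$.

## III. Learning in the Time and Magnitude Dimensions

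### A. Sensitivity of the Steady State

Put $\bar d=\max\{d,2\}$.

**Theorem 1.** *For every $\phi\in\Phi^{\rm sym}$ and $P,P'\in\mathcal P_\rho$,*
$$\max_{x\in\mathcal X}\left|\log\frac{\mu_P^\phi(x)}{\mu_{P'}^\phi(x)}\right|\le CN^{(\bar d+1)/2}\|P-P'\|.$$
*The same bound holds for $|g^\phi(P)-g^\phi(P')|$.*

Appendix A contains the proof.

The exponent has a simple interpretation. The counts are the only memory available to the policy. They are perturbed by order $\sqrt N$ in every slot, so only about $N^{d/2}$ of their values can be told apart. A change $\delta$ in the kernel biases one slot by order $\sqrt N\delta$, and the memory amplifies this bias by at most its effective size. The bound is relative, so it also covers exponentially rare states.

### B. Simultaneous Evaluation of All Secondary Policies

Pool the transitions within each gang from slots $1,\dots,T$ to form an empirical kernel, filling unvisited rows arbitrarily. Let $\hat P$ be a nearest point to it in $\mathcal P_\rho$, in the maximum norm.

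**Corollary 1.** *Under an exploring primary policy, for every $P\in\mathcal P_\rho$,*
$$\mathbb E_P\sup_{\phi\in\Phi^{\rm sym}}\bigl|g^\phi(\hat P)-g^\phi(P)\bigr|\le C\sqrt{N^{\bar d}/T}.$$

See Appendix B for the proof. Since the supremum is inside the expectation, the secondary policies may be chosen after seeing the data, and their number is irrelevant.

### C. A Matching Lower Bound

In this subsection we take the RMAB case, with rewards that depend only on the state and are nonconstant on at least one gang. Let $\mathcal U\subset\mathcal P_\rho$ be nonempty and open in the affine space of kernels.

**Theorem 2.** *For every large $h$, there are $\phi\in\Phi^{\rm sym}$ and a segment $[P^-,P^+]\subset\mathcal U$ such that*
$$\|P^+-P^-\|\le CN^{-(d+1)/2},\qquad g^\phi(P^+)-g^\phi(P^-)\ge c .$$

Appendix C constructs the policy. It stores a counter with order $N^{d/2}$ positions in the state counts. The counter has no drift at the midpoint of the segment, and moves to opposite ends of its range at the two endpoints.

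**Corollary 2.** *If $d\ge2$, then for all $T\ge1$,*
$$c\min\Bigl\{1,\sqrt{N^d/T}\Bigr\}\le\mathcal R(\mathcal U,N,T)\le C\min\Bigl\{1,\sqrt{N^d/T}\Bigr\}.$$
*The lower bound also holds for $d=1$.*

This is proved in Appendix D.

For small $\epsilon$, accuracy $\epsilon$ thus takes $\Theta(|\mathcal X|/\epsilon^2)$ slots. The time is proportional to the number of population states, although there are only $O(1)$ unknown parameters and every slot supplies $N$ observations. Knowing the kernel beforehand to any fixed precision does not change this order.

## IV. The Whittle Index Policy

The policy of Theorem 2 is designed to be sensitive. The reversal also occurs for the standard index policy.

Take one gang with states $1,2,3$ and $\alpha=1/2$. A process earns 1 when it is active in state 1, and 0 otherwise. Put
$$q(\cdot,0)=(0.05,\ 0.10,\ 0.85),\qquad q(\cdot,1)=(0.30,\ 0.80,\ 0.30).$$
For $\theta\in[0,1/2]$, define $P_\theta\in\mathcal P_{0.05}$ by
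$$p_\theta(s,a,\cdot)=\bigl(q_\theta(s,a),\ 0.1,\ 0.9-q_\theta(s,a)\bigr),\qquad q_\theta=\tfrac12+(1-\theta)\bigl(q-\tfrac12\bigr).$$

**Theorem 3.** *Every $P_\theta$ is indexable with distinct Whittle indices, and its Whittle index policy $\phi^{\rm W}$ is the priority order $1\succ2\succ3$. For every primary policy and estimator,*
$$\sup_{\theta\in[0,1/2]}\mathbb E_\theta\bigl|\hat g-g^{\phi^{\rm W}}(P_\theta)\bigr|\ge c\min\Bigl\{1,\sqrt{N/T}\Bigr\}.$$

Appendix E contains the proof. In this family no data are needed to find the Whittle index policy, yet learning what it earns takes $\Omega(N)$ slots, or $\Omega(N^2)$ observed transitions.

## V. Conclusions

Coupled policies can be evaluated from another policy's data, all at once and in polynomial time. In the worst case, however, the magnitude dimension works against the learner: the required time has order exactly $N^d$ for $d\ge2$.

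Our results assume positive kernels and symmetric secondary policies. Within that setting, two exponents remain undetermined. For a single gang of two-state processes ($d=1$), we show only that the time lies between orders $N$ and $N^2$. For fixed priority orders, Theorem 3 gives a linear lower bound, and we do not know whether $N^d$ can be attained. The policy that attains it in Theorem 2 is randomized and depends on $N$.

## Appendix A. Proof of Theorem 1

**Lemma 1.** *For all $P\in\mathcal P_\rho$, all $y$ and all $x\in\mathcal X$,*
$$W_P(y,x)\ge cN^{-d/2}\exp\bigl(-C|x-m_P(y)|^2/N\bigr).$$

*Proof.* The gangs move independently, so consider one gang with $n$ processes and $S$ states. We use full count vectors and write $m$ for the mean.

If $|x-m|>\rho n/(8S)$, the bound $W_P(y,x)\ge\rho^n$ suffices. Otherwise, write each transition law as $\rho u+(1-\rho)p'$, where $u$ is uniform. Let $M$ be the number of processes that use $u$, and let $R$ count the destinations of the others. Then $\mathbb E|R+Mu-m|^2\le n$. By Chebyshev's inequality, with probability at least $1/2$,
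$$M\ge\rho n/2\qquad\text{and}\qquad|R+Mu-m|\le2\sqrt n .$$

On this event, $k=x-R$ has sum $M$ and satisfies $|k-Mu|\le|x-m|+2\sqrt n$. In particular, its entries are positive for large $n$. By Stirling's formula, the $M$ uniform draws produce $k$ with probability at least
$$cM^{-(S-1)/2}e^{-M\,{\rm KL}(k/M\,\|\,u)}\ge cM^{-(S-1)/2}e^{-S|k-Mu|^2/M}.$$
The lemma follows. ∎

**Lemma 2.** *Let $\mathcal C\subset\{0,\dots,n\}^d$, $o\in\mathcal C$ and $f:\mathcal C\to\mathcal C$. There is a map $\tau:\mathcal C\setminus\{o\}\to\mathcal C$ whose edges $j\to\tau(j)$ form a spanning tree directed to $o$, with*
$$\sum_{j\ne o}|\tau(j)-f(j)|^2\le Cn^{\bar d}.$$

*Proof.* We may set $f(o)=o$. Choose one representative on each cycle of $f$.

There is a surjection $\gamma:[0,1]\to[0,1]^d$ with $|\gamma(s)-\gamma(t)|\le C|s-t|^{1/d}$ [Mil80]. Order the representatives by chosen preimages under $n\gamma$. This gives a path whose edge lengths satisfy $\sum|e|^d\le Cn^d$. If $d\ge2$, then $\sum|e|^2\le Cn^d$, because $|e|\ge1$. If $d=1$, then $\sum|e|^2\le Cn^2$.

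Direct the path towards $o$. For each representative $z\ne o$, let $z^+$ be its successor on the path and $z^-$ its predecessor on its cycle. Put $\tau(z^-)=z^+$, and let $\tau=f$ elsewhere. Every orbit of $\tau$ reaches $o$, and the sum in the statement equals $\sum|e|^2$. ∎

*Proof of Theorem 1.* Fix $\phi$ and $P\in\mathcal P_\rho$. Let $P_\theta=P+\theta\dot P$, where $\|\dot P\|\le1$ and the rows of $\dot P$ sum to zero. Write $W_\theta=W_{P_\theta}$ and $\mu_\theta=\mu^\phi_{P_\theta}$. Dots denote derivatives at $\theta=0$, and an omitted parameter means $\theta=0$. It suffices to prove
$$|\dot\mu(x)|/\mu(x)\le CN^{(\bar d+1)/2}.\tag{1}$$
Indeed, $|\dot g|\le\sum_x|\dot\mu(x)|$, and we can integrate along segments of the convex set $\mathcal P_\rho$.

*Step 1: splitting.* Let $\ell=\lceil\sqrt N\rceil$. For $j\in\mathbb Z^d$, the *cell* $j$ consists of the lattice points in $\ell j+[0,\ell)^d$. Let $\nu_j$ be the uniform law on this cell, and let $\mathcal C$ index the cells contained in $\mathcal X$. Then $\mathcal C\subset\{0,\dots,\lfloor\sqrt N\rfloor\}^d$.

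Every state of gang $i$ has expected next count at least $\rho N_i$. Hence $j(y)=\lfloor m_P(y)/\ell\rfloor$ belongs to $\mathcal C$. By Lemma 1, there are constants $\varepsilon\in(0,1)$ and $C$ such that
$$W(y,\cdot)\ge2\sum_{j\in\mathcal C}\kappa(y,j)\nu_j,\qquad\kappa(y,j)=\varepsilon e^{-C|j-j(y)|^2}.$$

Keep $\kappa$ fixed as $\theta$ varies, and define
$$R_\theta(y,\cdot)=W_\theta(y,\cdot)-\sum_j\kappa(y,j)\nu_j .$$
For small $\theta$, this kernel is positive and its row sums are at most $1-\varepsilon$. Also $W/2\le R\le W$ and $\dot R=\dot W$.

An *excursion from $j$* starts at a state drawn from $\nu_j$. At each state it draws $y$ from $\phi$. It then either stops with *exit* $j'$, with probability $\kappa(y,j')$, or *moves* to $x'$, with probability $R_\theta(y,x')$. Its length is dominated by a geometric variable with parameter $\varepsilon$.

*Step 2: a tree formula.* Let $\mathsf R=\phi R_\theta$ and $\mathsf K=\phi\kappa$, and let $\nu$ be the matrix with rows $\nu_j$. The count chain has transition matrix $\mathsf R+\mathsf K\nu$. The matrix $G=\nu(\mathrm{Id}-\mathsf R)^{-1}$ gives the expected visits during an excursion, and the positive stochastic matrix $G\mathsf K$ gives the law of its exit.

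If $\pi G\mathsf K=\pi$, then $\pi G(\mathsf R+\mathsf K\nu)=\pi G$. Thus $\mu_\theta$ is proportional to $\pi G$. The Markov chain tree theorem [LR86] states that $\pi(o)$ is proportional to the sum, over spanning trees directed to $o$, of the product of the transition probabilities on their edges.

Now run one excursion from each cell, independently, and let $\tau(j)$ be the exit of the excursion from $j$. Let $\mathcal T_o$ be the event that the edges $j\to\tau(j)$, $j\ne o$, form a tree directed to $o$. Define
$$\omega_{o,x}=\mathbf 1_{\mathcal T_o}\cdot\#\{\text{visits to }x\text{ by the excursion from }o\},\qquad Z_{o,x}(\theta)=\mathbb E_\theta\,\omega_{o,x}.$$
The two factors are independent, so
$$\mu_\theta(x)=\frac{\sum_oZ_{o,x}(\theta)}{\sum_{o,x'}Z_{o,x'}(\theta)}.\tag{2}$$

*Step 3: the weights are not too small.* Condition on the first action $y_j$ of each excursion, and apply Lemma 2 to $f(j)=j(y_j)$. The conditional probability that all excursions from $j\ne o$ stop immediately, at the exits given by the lemma, is at least $\varepsilon^{|\mathcal C|}e^{-CN^{\bar d/2}}$. The excursion from $o$ visits $x$ with probability at least $\rho^N/2$. Since $|\mathcal C|$ and $N$ are both $O(N^{\bar d/2})$,
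$$Z_{o,x}\ge e^{-CN^{\bar d/2}}.\tag{3}$$

*Step 4: an exponential moment.* The score $\sigma(y,x)=\dot W(y,x)/W(y,x)$ is the conditional expectation, given the next counts $x$, of the sum of the $N$ individual scores $\dot p/p$. These are independent, centered and bounded by $1/\rho$. Hoeffding's lemma and conditional Jensen give
$$\sum_xW(y,x)e^{|\sigma(y,x)|/\sqrt N}\le2e^{1/(2\rho^2)}.$$

Put $\lambda=(\varepsilon/8)e^{-1/(2\rho^2)}$. We have $|\dot R/R|\le2|\sigma|$, and convexity gives $e^{2\lambda z}-1\le2\lambda(e^z-1)$. Therefore
$$\sum_xR(y,x)\exp\Bigl(\frac{\lambda|\dot R(y,x)|}{\sqrt N\,R(y,x)}\Bigr)\le1-\varepsilon+4\lambda e^{1/(2\rho^2)}=1-\frac\varepsilon2 .$$
Let $\Lambda$ be the sum of $|\dot R/R|$ over all moves of all the excursions. Summing a geometric series for each excursion yields
$$\mathbb E\,e^{\lambda\Lambda/\sqrt N}\le(2/\varepsilon)^{|\mathcal C|}.\tag{4}$$

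*Step 5: conclusion.* Drop the subscripts $o,x$. Only the moves depend on $\theta$, so $|\dot Z|\le\mathbb E[\omega\Lambda]$. Termwise differentiation is valid because the excursion lengths have geometric tails, uniformly for small $\theta$. The same tails give $\mathbb E\omega^2\le2/\varepsilon^2$.

Apply Jensen's inequality under the probability measure with density $\omega/Z$, then Cauchy–Schwarz and (4):
$$\exp\Bigl(\frac{\lambda\,\mathbb E[\omega\Lambda]}{2\sqrt N\,Z}\Bigr)\le\frac{\mathbb E\bigl[\omega e^{\lambda\Lambda/(2\sqrt N)}\bigr]}Z\le\frac{\sqrt2\,(2/\varepsilon)^{|\mathcal C|/2}}{\varepsilon Z}.$$
With (3), this gives $|\dot Z|/Z\le CN^{(\bar d+1)/2}$ for every $o,x$. Equation (2) now implies (1). ∎

## Appendix B. Proof of Corollary 1

Fix $(i,s,a,s')$. Let $M=\sum_{t=1}^TY_{i,s,a}(t)$, and let $M'$ count those visits that are followed by $s'$.

The sum of martingale differences $M-\sum_t\mathbb E[Y_{i,s,a}(t)\mid\mathcal F_{t-1}]$ has second moment at most $N^2T$. Hence
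$$\mathbb P(M<\eta NT/2)\le4/(\eta^2T).$$
Likewise, $M'-p_i(s,a,s')M$ is a sum of martingale differences with second moment at most $NT$. Thus
$$\mathbb E\bigl[\,|M'/M-p_i(s,a,s')|\,;\ M\ge\eta NT/2\bigr]\le\frac2{\eta\sqrt{NT}} .$$

There are boundedly many entries, and projection onto $\mathcal P_\rho$ at most doubles the error. Use Theorem 1 when every pair has at least $\eta NT/2$ visits, and the trivial bound 1 otherwise. The expected supremum is at most
$$CN^{(\bar d+1)/2}(NT)^{-1/2}+C/T\le C\sqrt{N^{\bar d}/T}.\qquad∎$$

## Appendix C. Proof of Theorem 2

Choose the reference state of each gang to have minimal reward. The total reward is then a constant plus a nonzero, nonnegative linear combination of the $d$ coordinates. It suffices to shift the stationary mean of every coordinate upward by $cN$.

*Step 1: steering the mean.* Let $P_i(a)$ be the transition matrix of gang $i$ under action $a$, and put $B_i=P_i(1)-P_i(0)$. The determinant of $\zeta\mapsto\zeta B_i$ on zero-sum row vectors is a polynomial in the kernel. It is nonzero when $P_i(1)$ is the identity and $P_i(0)$ has equal rows. We can therefore fix $P_0\in\mathcal U$ at which all these maps are invertible.

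Let $B$ and $\bar P$ be block diagonal, with blocks $B_i$ and $\alpha P_i(1)+(1-\alpha)P_i(0)$ evaluated at $P_0$. Let $x^*=x^*\bar P$ have gang totals $N_i$. Its entries in gang $i$ are at least $\rho N_i$.

At counts $x$, activating $\alpha x+\zeta$ processes, with $\zeta$ summing to zero in each gang, gives the next mean $x\bar P+\zeta B$. For a small constant $\varepsilon>0$, let
$$\mathcal B=\{x:\ \|x-x^*\|_1\le\varepsilon N\},$$
taken among real vectors with gang totals $N_i$. For $x,z\in\mathcal B$, the solution of $\zeta B=z-x\bar P$ has norm at most $C\varepsilon N$. We choose $\varepsilon$ so small that $0\le\alpha x+\zeta\le x$.

For integer $x$, round the entries of $\alpha x+\zeta$ up or down, preserving the gang totals. This gives a feasible action $y(x,z)$ with
$$\|m_{P_0}(y(x,z))-z\|\le C.$$

Let coordinate 1 belong to gang 1. Obtain $P_\theta$ from $P_0$ by adding $\theta$ to every probability of entering the state of coordinate 1, and subtracting $\theta$ from every probability of entering the reference state of gang 1. For any action, this adds $\theta N_1$ to coordinate 1 of the mean and leaves the other coordinates unchanged. We consider only $|\theta|\le N^{-1/2}$, so that $P_\theta\in\mathcal U$.

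*Step 2: a code.* Let $\Delta=b\sqrt N$, where $b\ge8$ is a constant fixed in Step 3. Let $k$ be the largest integer with $2^{k+3}d\Delta\le\varepsilon N$, and put $M=2^{dk}$. Then $2^k\Delta\asymp N$ and $M\asymp N^{d/2}$.

Write $j\in\{0,\dots,M-1\}$ in base $2^d$, and regard its $l$th digit as a vector $j_l\in\{0,1\}^d$ of binary digits. Define
$$e(j)=\sum_{l=0}^{k-1}(2^{l+1}-1)\,j_l\in[0,2^{k+1}]^d,\qquad z_j=x^*+\Delta e(j).$$
Then $\|z_j-x^*\|_1\le\varepsilon N/2$.

Suppose the highest digit at which $j$ and $j'$ differ is $l$. Then $|j-j'|<2^{d(l+1)}$, while some coordinate of $e(j)-e(j')$ has absolute value at least
$$(2^{l+1}-1)-\sum_{l'<l}(2^{l'+1}-1)=l+1.$$
Consequently, for $j\ne j'$,
$$\|e(j)-e(j')\|\ge1,\qquad|j-j'|\le2^{d\|e(j)-e(j')\|}.\tag{5}$$

Let $J(x)$ index a codeword $z_j$ nearest to $x$ in the maximum norm, with a fixed rule for ties. Define the counter reading
$$H(x)=J(x)+\operatorname{clip}_{[-1/2,\,1/2]}\bigl((x-z_{J(x)})_1/\Delta\bigr),$$
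where clip denotes projection onto the indicated interval.

*Step 3: reading the code.* We claim that, for large $b$, there is $c_1>0$ with the following property. If $x\in\mathcal B$ and the action is $y(x,z_j)$, the next state $X'$ satisfies
$$|\mathbb E_0H(X')-j|\le\tfrac14,\qquad\mathbb E_\theta(H(X')-j)^2\le1,\qquad\frac d{d\theta}\mathbb E_\theta H(X')\ge c_1\sqrt N.\tag{6}$$

To see this, put $\xi=X'-z_j$ and $U=\|\xi\|/\Delta$, and write $H(X')=j+\xi_1/\Delta+E$. If $U<1/2$, then $E=0$. Otherwise $\|e(J(X'))-e(j)\|\le2U$, and (5) gives $|E|\le3\cdot4^{dU}$.

Since $\|\mathbb E_\theta\xi\|\le2\sqrt N$, Hoeffding's inequality gives $\mathbb P_\theta(U\ge u)\le2de^{-u^2b^2/2}$ for $u\ge1/2$. Hence
$$\mathbb E_\theta E^2\le18d\sum_{n\ge1}4^{d(n+1)}e^{-n^2b^2/8}\le Ce^{-b^2/8},$$
with $C$ independent of $b$. The first two claims follow, because $|\mathbb E_0\xi_1|\le C$ and $\mathbb E_\theta\xi_1^2\le5N$.

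The score of $X'$ has second moment at most $N/\rho^2$. By Cauchy–Schwarz,
$$\frac d{d\theta}\mathbb E_\theta H(X')\ge\frac{N_1}{b\sqrt N}-C\sqrt N\,e^{-b^2/16}.$$
This proves (6) for a large constant $b$, which we now fix.

*Step 4: the policy.* Let $\bar H=\operatorname{clip}_{[1,M-2]}H$. For $x\in\mathcal B$, the numbers $G_j=\mathbb E_0[H(X')\mid y(x,z_j)]$ satisfy $|G_j-j|\le1/4$. Choose $j$ with $G_j\le\bar H(x)\le G_{j+1}$. The policy $\phi$ randomizes between $y(x,z_j)$ and $y(x,z_{j+1})$ so that
$$\mathbb E_0[H(X')\mid x]=\bar H(x).$$
This cancels exactly the bias caused by decoding errors. Outside $\mathcal B$, the policy activates a rounding of $\alpha x$. It does not depend on $\theta$.

Both $j$ and $j+1$ lie within $5/4$ of $\bar H(x)$. By (6), for $x\in\mathcal B$,
$$\mathbb E_\theta[(H(X')-\bar H(x))^2\mid x]\le6,\qquad\operatorname{sgn}(\theta)\,\mathbb E_\theta[H(X')-\bar H(x)\mid x]\ge c_1|\theta|\sqrt N.\tag{7}$$

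The chain is rarely outside $\mathcal B$. Indeed, put $D_t=\|X(t)-x^*\|_1$. The matrix $\bar P$ contracts vectors with zero gang totals by a factor $1-\rho$ in $\ell_1$. Thus the next mean is within
$$\max\{\varepsilon N/2,\ (1-\rho)D_t\}+C\sqrt N$$
of $x^*$. By Hoeffding's inequality, except with conditional probability at most $Ce^{-cN}$,
$$(D_{t+1}-3\varepsilon N/4)_+\le(1-\rho)(D_t-3\varepsilon N/4)_+ .$$
As $D_t\le2N$, a bounded number of such steps leads into $\mathcal B$ from any state. The stationary law $\mu_\theta$ therefore satisfies
$$\mu_\theta(\mathcal B^c)\le Ce^{-cN}.\tag{8}$$

*Step 5: the counter moves to an end.* Let $\delta=K/(M\sqrt N)$ for a large constant $K$. The constants $C$ below do not depend on $K$, and $N$ is large given $K$.

Take $\theta=\delta$ and $V=M-2-\bar H\in[0,M]$. Clipping gives $V^2\le(M-2-H)^2$. By (7), for $x\in\mathcal B$,
$$\mathbb E_\delta[V(X')^2\mid x]\le V(x)^2-\frac{2c_1K}MV(x)+6 .$$
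Average under $\mu_\delta$. By (8), states outside $\mathcal B$ contribute at most $CM^2e^{-cN}$. It follows that $\mathbb E_{\mu_\delta}V\le CM/K$.

Since $M-1-J\le V+2$, Markov's inequality shows that $J\ge M-M/4^d$ with probability at least $1-C/K$. On this event, the two leading digits of $J$ consist of ones, so every coordinate of $e(J)$ is at least $2^k+2^{k-1}-2$.

For $\theta=-\delta$, apply the same argument to $V=\bar H-1$. It gives $J<M/4^d$ with probability at least $1-C/K$. On this event, every coordinate of $e(J)$ is at most $2^{k-1}-2$.

Finally, in stationarity the previous action was aimed at a codeword, except with the probability in (8). Hence $\mathbb E\|X-z_{J(X)}\|\le C\sqrt N$ under both laws. For each coordinate $l$,
$$\mathbb E_{\mu_\delta}X_l-\mathbb E_{\mu_{-\delta}}X_l\ge2^k\Delta\,(1-C/K)-C\sqrt N\ge cN$$
when $K$ is large. Taking $P^\pm=P_{\pm\delta}$ completes the proof, since $\delta\asymp N^{-(d+1)/2}$. ∎

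## Appendix D. Proof of Corollary 2

We use Le Cam's two-point method [Tsy09].

**Lemma 3.** *Let $P,P'\in\mathcal P_\rho$ satisfy $\|P-P'\|\le\delta$ and $|g^\phi(P)-g^\phi(P')|\ge\gamma>0$. For every primary policy and estimator, the expected error at some point of $[P,P']$ is at least*
$$c\gamma\min\bigl\{1,(\delta\sqrt{NT})^{-1}\bigr\}.$$

*Proof.* Divide the segment into $n=\lceil C_1\delta\sqrt{NT}\rceil$ equal pieces. The values of $g^\phi$ at the endpoints of some piece differ by at least $\gamma/n$.

Corresponding rows of these two kernels have Kullback–Leibler divergence at most $C(\delta/n)^2$. By the chain rule, the two laws of the observations have divergence at most $CN(T+1)(\delta/n)^2$, whatever the primary policy. This is at most $1/2$ for large $C_1$.

By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected errors therefore sum to at least $\gamma/(2n)$. ∎

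*Proof of Corollary 2.* For the lower bound, apply Lemma 3 to Theorem 2, with $\delta=CN^{-(d+1)/2}$. For the upper bound, apply Corollary 1 with uniformly random activation, and note that the error is at most 1. ∎

## Appendix E. Proof of Theorem 3

*Step 1: indexability.* Charge $\lambda$ per activation in the single-process average-reward problem. Let $\mathsf v$ solve its optimality equation, and put $D=(1-\theta)(\mathsf v(1)-\mathsf v(3))$. The advantages of activation in states $1,2,3$ are
$$1-\lambda+0.25D,\qquad-\lambda+0.7D,\qquad-\lambda-0.55D.$$
Subtracting the optimality equations of states 1 and 3 gives
$$\beta D=(1-\lambda+0.25D)_+-(-\lambda-0.55D)_+,\qquad\beta=0.8+\tfrac1{1-\theta}\ge1.8.$$

This equation has a unique solution, which is continuous and piecewise linear in $\lambda$. Its possible slopes are $0$, $-1/(\beta-0.25)$ and $1/(\beta-0.55)$, all at most $0.8$ in absolute value. Every advantage therefore decreases in $\lambda$ with slope at most $-0.44$, which proves indexability.

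At $\lambda=1$ the advantages are $0,-1,-1$. At $\lambda=0$ we have $D>0$. Thus state 1 has index 1, state 2 has index in $(0,1)$, and state 3 has a negative index.

*Step 2: the dynamics.* Put $u_t=X_1(t)/N-0.5$ and $v_t=X_2(t)/N-0.1$. Under $\phi^{\rm W}$, in stationarity,
$$g^{\phi^{\rm W}}(P_\theta)=\tfrac12-\mathbb E\,u_- .$$

Average $q_\theta$ over the processes in the three cases $u\ge0$, $-0.1-v\le u\le0$ and $u\le-0.1-v$. This gives
$$w_t:=\mathbb E[u_{t+1}\mid X(t)]=(1-\theta)\min\bigl\{F(u_t)-0.75v_t,\ 0.125+0.5v_t\bigr\},\tag{9}$$
where $F(u)=\max\{-0.8u,\,-1.25u\}$. The second entry of the minimum is always at least $0.075$. Write $u_{t+1}=w_t+\xi$ and $v_{t+1}=\zeta$. Given $X(t)$, the pair $(\xi,\zeta)$ is an average of $N$ independent, centered, bounded vectors.

Define $A(w)=\max\{w,-1.25w\}$ and $V=A^2$. Direct calculation gives
$$A(F(u))=A(u),\qquad V'(F(u))=-2.5u,\qquad a^2\le V(w+a)-V(w)-V'(w)a\le\tfrac{25}{16}a^2.\tag{10}$$

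Put $z=V(w_t)$ and $z'=V(F(u_{t+1})-0.75\zeta)$. Applying (10) twice yields
$$\mathbb E[z'-z\mid X(t)]\ge\mathbb E[\xi^2+1.875\,\xi\zeta+0.5625\,\zeta^2\mid X(t)].$$
A process that enters state 1 with probability $p$ contributes
$$N^{-2}\bigl[p(1-p)-0.1875p+0.050625\bigr]$$
to the right side. The bracket is concave in $p$, and checking the endpoints shows that it is at least $0.018$ on $[0.05,0.85]$. Using also the upper inequality in (10) and $\mathbb E[\xi\zeta\mid X(t)]\le0$, we obtain
$$0.018/N\le\mathbb E[z'-z\mid X(t)]\le1/N.\tag{11}$$

*Step 3: small loss at $\theta=K/N$.* All expectations are now stationary. By (9), $V(w_{t+1})\le(1-\theta)z'$. With (11), this gives $\mathbb Ez\le1/(N\theta)=1/K$. Since $w_t^2\le z$,
$$\mathbb E\,u_-\le\mathbb E|w|+\mathbb E|\xi|\le K^{-1/2}+N^{-1/2}.\tag{12}$$

*Step 4: constant loss at $\theta=0$.* Let $b=0.075^2$, and define $\psi$ on $[0,\infty)$ by $\psi(0)=0$ and $\psi'(z)=(1-z/b)_+$. When the second entry attains the minimum in (9) at time $t+1$, both $V(w_{t+1})$ and $z'$ are at least $b$. Hence $\psi(V(w_{t+1}))=\psi(z')$ in all cases.

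By (10), $|\sqrt{z'}-\sqrt z|\le C(|\xi|+|\zeta|)$, so
$$\mathbb E[(z'-z)^2\mid X(t)]\le C(z/N+N^{-2}).$$
The derivative $\psi'$ is nonnegative and $1/b$-Lipschitz. Stationarity and (11) therefore give
$$0=\mathbb E[\psi(z')-\psi(z)]\ge\frac{0.018}N\Bigl(1-\frac{\mathbb Ez}b\Bigr)-C\Bigl(\frac{\mathbb Ez}N+\frac1{N^2}\Bigr).$$
Thus $\mathbb Ez\ge c$. As $w$ is bounded, $\mathbb E|w|\ge c$.

By Jensen's inequality and stationarity, $\mathbb Eu_\pm\ge\mathbb Ew_\pm$. By (9), $(w_t)_-\ge0.8(u_t)_+-0.75|v_t|$. Consequently $\mathbb Ew_-\ge0.8\,\mathbb Ew_+-N^{-1/2}$. It follows that
$$\mathbb E\,u_-\ge\mathbb E\,w_-\ge c_2\tag{13}$$
for an absolute constant $c_2>0$.

*Step 5: conclusion.* Choose $K=16/c_2^2$. By (12) and (13), the rewards at $P_0$ and $P_{K/N}$ differ by at least $c_2/2$ for large $N$. These kernels are within $K/N$ of each other, and the segment joining them lies in the family. Lemma 3 gives the stated bound. ∎

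## References

[Ass83] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France*, 111:429–448, 1983.

[BNS+24] N. Boehmer, Y. Nair, S. Shah, L. Janson, A. Taneja and M. Tambe. Evaluating the effectiveness of index-based treatment allocation. arXiv:2402.11771, 2024.

[FMN24] J. Fu, B. Moran and J. Niño-Mora. Multi-action restless bandits with weakly coupled constraints: simultaneous learning and controlling. arXiv preprint, December 2024.

[HC70] M. E. Hellman and T. M. Cover. Learning with finite memory. *Ann. Math. Statist.*, 41(3):765–782, 1970.

[LR86] F. T. Leighton and R. L. Rivest. Estimating a probability using finite memory. *IEEE Trans. Inform. Theory*, 32(6):733–742, 1986.

[Mil80] S. C. Milne. Peano curves and smoothness of functions. *Adv. Math.*, 35:129–157, 1980.

[Num78] E. Nummelin. A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete*, 43:309–318, 1978.

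[OC93] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numer. Math.*, 65:109–120, 1993.

[Ste97] J. M. Steele. *Probability Theory and Combinatorial Optimization*. SIAM, 1997.

[Tsy09] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[TVW15] E. Thiede, B. Van Koten and J. Weare. Sharp entrywise perturbation bounds for Markov chains. *SIAM J. Matrix Anal. Appl.*, 36(3), 2015. arXiv:1410.1431.

[Whi88] P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 25A:287–298, 1988.

[WW90] R. R. Weber and G. Weiss. On an index policy for restless bandits. *J. Appl. Probab.*, 27(3):637–648, 1990.

[WZWX26] T. Wu, M. Zurek, W. Wang and Q. Xie. Lyapunov-based sample complexity analysis for weakly-coupled MDPs. arXiv:2606.14095, 2026.
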